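# A globally convergent method for constrained Lipschitz equations with a rate governed by entropy

Claude

*Autonomous unpublished manuscript*

We consider a Lipschitz equation on a closed convex subset of $R^n$ whose solution satisfies a linear error bound. We assign an entropy $h$ to the sequence of magnifications of the equation at the solution, and we construct a randomized method which uses only function values at feasible points. From any starting point it almost surely reaches residual $\varepsilon$ within $(Ah+o(1))\log_2(1/\varepsilon)$ evaluations, where $A$ depends only on $n$ and the condition number. Thus it converges R-superlinearly whenever $h=0$. Zero entropy is preserved by composition and is much weaker than semismoothness. In general neither the linear dependence on $h$ nor the exponential dependence of $A$ on $n$ can be improved, while for strongly monotone equations one can take $A=3(n+1)$. For a family of scalar equations attached to an arbitrary binary subshift, a superlinear method exists if and only if the subshift has zero entropy. Only evaluations are counted, not arithmetic operations.

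Keywords: nonsmooth equation, constrained system, superlinear convergence, entropy, oracle complexity

2020 Mathematics Subject Classification codes: 65H10, 65Y20, 49J52, 37B40

## 1 Introduction

Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $F:\Omega\to R^p$. We study the system

$$F(x)=0,\qquad x\in\Omega. \tag{1}$$

Unless stated otherwise, we assume that it has a solution $x^*$ and that, for known constants $0<\mu\le L$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|F(x)\|\ge\mu\|x-x^*\|\qquad (x,y\in\Omega). \tag{2}$$

We put $\kappa=L/\mu$. The solution may lie on the boundary of $\Omega$.

The superlinear convergence theory for nonsmooth equations was founded by Kummer in [11], Qi and Sun in [16] and Qi in [15]. An inexact version was given by Martínez and Qi in [13]. Śmietański in [19] treated constrained Lipschitz equations under the following condition, which is implied by semismoothness.

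**Assumption A:** $F$ is Lipschitz near $x^*$ and

$$F(y)-F(x^*)=V(y-x^*)+o(\|y-x^*\|)\quad\text{as } y\to x^*,$$

uniformly over $V\in\partial_BF(y)$. Here $\partial_BF(y)$ is the set of limits of Jacobians at points tending to $y$.

Together with BD-regularity, that is, nonsingularity of all $V\in\partial_BF(x^*)$, this gives the error bound in (2) near $x^*$ ([19], Lemma 2). The superlinear conclusion of [19] also needs forcing terms tending to zero, as in Dembo, Eisenstat and Steihaug [3]. With a fixed $\theta\in(0,1)$, the step $s=-(1-\theta)x$ for $F(x)=x$ passes all tests there and converges only linearly.

Secant methods for semismooth equations were analyzed by Potra, Qi and Sun in [14]. Charisopoulos and Davis in [1] replaced nonsingularity by an error bound, but kept semismoothness and generalized gradients. Jiang and Mokhtari in [8] obtained global superlinear rates by online learning, for strongly monotone maps with a Lipschitz Jacobian. In the other direction, Kummer [11] found a regular Lipschitz equation on which Newton's method fails, and Sikorski [18] proved the worst-case optimality of bisection for scalar equations with a sign change.

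These results leave open which property of a Lipschitz equation governs the speed attainable by *any* method. We show that a bound is given by the amount of new information which appears each time the equation is magnified at its solution.

Let $\mathbb B$ be the closed unit ball. For a map $G$ which is Lipschitz near $x$, define its *magnification at level $j$* by

$$G_j(u)=2^j\,[\,G(x+2^{-j}u)-G(x)\,],\qquad u\in\mathbb B .$$

An *$\ell$-word* is an $\ell$-tuple of continuous maps on $\mathbb B$. The distance between two words is the largest uniform distance between corresponding entries. The *word of $G$ at level $j$* is $(G_j,\dots,G_{j+\ell-1})$.

For $\delta\in(0,1)$, let $N(\delta,\ell)$ be the least size of a set of $\ell$-words which approximates the word of $G$ at level $j$ within $\delta$, for all $j$ outside a set of upper density at most $\delta$. This number is finite by the Arzelà–Ascoli theorem. The *entropy of $G$ at $x$* is

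$$h(G,x)=\sup_{0<\delta<1}\ \limsup_{\ell\to\infty}\frac{\log_2N(\delta,\ell)}{\ell}\in[0,\infty]. \tag{3}$$

The entropy of problem (1) is $h=h(F\circ P,x^*)$, where $P$ is the projection onto $\Omega$.

For a given method, let $M(\varepsilon)$ be the number of evaluations made until a point of $\Omega$ with $\|F(x)\|\le\varepsilon$ has been evaluated. Put

$$\tau=\limsup_{\varepsilon\to0}\frac{M(\varepsilon)}{\log_2(1/\varepsilon)} .$$

This is the cost of one binary digit. The equality $\tau=0$ says that the smallest residual found in $k$ evaluations tends to zero R-superlinearly.

Our main result, Theorem 5, is that under (2) one randomized method, which is told nothing about $h$, almost surely achieves

$$\tau\le 6\,(67\kappa)^n\,h .$$

The entropy vanishes under assumption A, under directional differentiability, and under asymptotic self-similarity. It also vanishes for sums and compositions of maps of these kinds. For an arbitrary Lipschitz map it vanishes outside a countable union of sets of Hausdorff dimension less than $n$.

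Several ideas are borrowed. Definition (3) is modelled on Katok's entropy formula [10] and on the theory of individual sequences of Ziv and Lempel [21] and Feder, Merhav and Gutman [5]. Magnifications are treated as a dynamical system in fractal geometry, see Hochman [6]. Our weights follow the weighted majority algorithm of Littlestone and Warmuth [12]. Search in a doubling space at a cost proportional to the entropy of a known prior appears in Karbasi, Ioannidis and Massoulié [9]. To our knowledge, the connection between (3) and the rate of solving equations is new.

Section 2 contains the algorithm and the main theorem. Section 3 gives a version for monotone equations and a version which needs no constants. Section 4 contains examples and lower bounds, and section 5 the conclusions.

**Notation.** Norms are Euclidean and $B(x,r)$ is a closed ball. An $\eta$-net of a set is a finite subset which has a point within $\eta$ of every point of the set. We use the strong law for martingale differences: if $T_i$ is $\mathcal G_{i+1}$-measurable and $E[T_i^2\mid\mathcal G_i]$ is bounded by a constant, then $m^{-1}\sum_{i\le m}(T_i-E[T_i\mid\mathcal G_i])\to0$ almost surely.

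## 2 Algorithm and its properties

We first absorb the constraint into the equation. Put $\Lambda=2\kappa$ and

$$\Phi(x)=\frac2\mu\big(F(Px),\,L(x-Px)\big)\in R^{p+n},\qquad x\in R^n .$$

One value of $\Phi$ costs one value of $F$ at a feasible point. The projection satisfies

$$\|Px-Py\|^2+\|(x-Px)-(y-Py)\|^2\le\|x-y\|^2 .$$

Hence (2) gives $\Phi(x^*)=0$ and

$$\|\Phi(x)-\Phi(y)\|\le\Lambda\|x-y\|,\qquad\|\Phi(x)\|\ge\|x-x^*\|\qquad(x,y\in R^n). \tag{4}$$

A quasi-Newton method maintains one linear model of the equation. Our method maintains a weighted list of nonlinear models, each of which guesses the solution.

A *candidate* consists of a rule, a state, a guess $a\in R^n$ and a weight. A *rule* takes the state and all data collected so far, and returns finitely many *children*. Each child has a state, a guess and a positive probability, and these probabilities sum to one.

**Algorithm 1. (Model algorithm)**
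Let $\alpha\in(0,1/2]$ and rules $\mathcal R_1,\mathcal R_2,\dots$ be given. Start from any $z^{(1)}\in R^n$ and an empty list of candidates. Stop if $\Phi(z^{(k)})=0$. Otherwise iteration $k$ is as follows.

Step 1. Let the *level* $j$ be the largest integer with $\|\Phi(z^{(k)})\|\le2^{-j-4}$. Evaluate $\Phi$ at a *sample* drawn uniformly from $B(z^{(k)},2^{-j-1})$.

Step 2. Add a marked candidate with rule $\mathcal R_k$, empty state and weight $\frac\alpha2(1-\frac\alpha4)^{k-1}$. Replace every marked candidate by its children, which are unmarked and inherit its rule. A child of probability $q$ receives $q/2$ times the weight of its parent.

Step 3. Evaluate $\Phi$ at finitely many further points. Let $z^{(k+1)}$ be the point with the smallest $\|\Phi\|$ found so far. Mark candidates carrying at least the fraction $\alpha$ of the total weight, in such a way that the guess $a$ of each marked candidate satisfies

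$$\|\Phi(z^{(k+1)})\|\le\Lambda^2\|a-x^*\|. \tag{5}$$

Thus a guess is given up only when the method has a point which is as good, up to a constant. The levels never decrease, and by (4)

$$\|z^{(k)}-x^*\|\le2^{-j}/16\quad\text{at level } j. \tag{6}$$

**Lemma 1** *Consider a line of descent from the candidate added in iteration $k_0$. Suppose that in iterations $k_0,\dots,k$ it undergoes $m$ replacements, passing to children of probabilities $q_1,\dots,q_m$. Put $b=\sum_{i=1}^m(1+\log_2(1/q_i))$. Then*

$$k\le k_0+\frac4\alpha\ln\frac2\alpha+\frac{3b}\alpha .$$

**Proof.** Let $W_k$ be the total weight after Step 2, with $W_0=0$. Marked candidates lose half of their weight, so

$$W_k\le\Big(1-\frac\alpha2\Big)W_{k-1}+\frac\alpha4\Big(1-\frac\alpha4\Big)^{k-1}.$$

By induction $W_k\le(1-\alpha/4)^k$. The current member of the line has weight $\frac\alpha2(1-\frac\alpha4)^{k_0-1}2^{-b}$, which is at most $W_k$. Take logarithms and use $-\ln(1-\alpha/4)\ge\alpha/4$ and $4\ln2<3$. ■

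**Lemma 2** *Step 3 can be carried out with $\alpha=1/2$ and at most $(33\Lambda)^n$ evaluations.*

**Proof.** Among the balls centered at a guess which carry at least half of the weight, choose one of the smallest radius, $B(c,\rho)$. If $\rho=0$, evaluate $\Phi(c)$ and mark the candidates with guess $c$. Then (5) follows from (4).

If $\rho>0$, evaluate $\Phi$ on a maximal $\rho/(8\Lambda)$-separated subset of $B(c,2\rho)$ containing $c$. By comparison of volumes it has at most $(1+32\Lambda)^n$ points. Let $y$ be the one with the smallest $\|\Phi\|$.

Suppose that $\|\Phi(y)\|\le\rho/8$. Mark the candidates with guesses outside $B(y,\rho/4)$. They carry at least half of the weight, since otherwise a ball of radius $\rho/2$ centered at a guess would do so. As $\|y-x^*\|\le\rho/8$, each marked guess satisfies $\|a-x^*\|\ge\rho/8\ge\|\Phi(y)\|$.

Suppose that $\|\Phi(y)\|>\rho/8$. Then $x^*\notin B(c,2\rho)$, because the evaluated points form a $\rho/(8\Lambda)$-net of this ball. Mark the candidates with guesses in $B(c,\rho)$. For them $\|c-x^*\|\le2\|a-x^*\|$, so $\|\Phi(c)\|\le2\Lambda\|a-x^*\|$. Since $\Lambda\ge2$, (5) holds in both cases. ■

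The next lemma describes the class of maps of zero entropy. A sequence $d_j\ge0$ *tends to zero in density* if $\{j:d_j>\varepsilon\}$ has density zero for every $\varepsilon>0$.

**Lemma 3** *Let all maps below be Lipschitz near the points concerned.*

*(a) $h((G,H),x)\le h(G,x)+h(H,x)$ and $h(H\circ G,x)\le h(G,x)+h(H,G(x))$.*

*(b) If, for some $\lambda\in(0,1)$, the numbers $d_j=\sup_{u\in\mathbb B}\|\lambda^{-1}G_j(\lambda u)-G_j(u)\|$ tend to zero in density, then $h(G,x)=0$.*

*(c) If $G$ is directionally differentiable at $x$, or satisfies assumption A at $x$, then $h(G,x)=0$.*

*(d) If $G$ is Lipschitz on $R^n$, then $\{x:h(G,x)>0\}$ is contained in a countable union of sets of Hausdorff dimension less than $n$.*

**Proof.** (a) Choose an integer $s\ge0$ such that $2^s$ is a Lipschitz constant of $G$. Then

$$(H\circ G)_j(u)=2^sH_{j-s}(2^{-s}G_j(u)).$$

Take optimal sets of words for $G$ and $H$. Outside a set of upper density at most $2\delta$, label the level $j$ by a word approximating $G$ at level $j$ and a word approximating $H$ at level $j-s$. At two levels with the same label, the words of $H\circ G$ differ by at most $C\delta$, where $C\ge2$ depends only on the Lipschitz constants. Choosing one level for each label gives

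$$N_{H\circ G}(C\delta,\ell)\le N_G(\delta,\ell)\,N_H(\delta,\ell).$$

The pair $(G,H)$ is treated in the same way, with $s=0$.

(b) Put $G^r(u)=[G(x+ru)-G(x)]/r$. If $2^{-j-1}<r\le2^{-j}$, then $\|G^{\lambda r}-G^r\|\le2d_j$ on $\mathbb B$. For $0\le i<\ell$ write $2^{-i}=\lambda^{q_i}t_i$, with an integer $q_i\ge0$ and $t_i\in(\lambda,1]$. Telescoping gives

$$\sup_{u\in\mathbb B}\|G_{j+i}(u)-t_i^{-1}G_j(t_iu)\|\le2q_i\max_{j\le j'\le j+\ell}d_{j'} .$$

For fixed $\ell$ and $\delta$, the right side is at most $\delta/2$ for all $i<\ell$, outside a set of levels $j$ of density zero. So $N(\delta,\ell)$ is at most the size of a $\lambda\delta/2$-net of the totally bounded family $\{G_j\}$. This bound does not depend on $\ell$.

(c) We apply (b) with $\lambda=1/2$, for which $d_j=\sup_{\mathbb B}\|G_{j+1}-G_j\|$. Under directional differentiability the maps $G_j$ converge pointwise, hence uniformly, so $d_j\to0$.

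Now let assumption A hold. For almost every $u\in\mathbb B$, the map $G$ is differentiable at $x+tu$ for almost every small $t>0$. For such $u$ the function $\varphi(t)=[G(x+tu)-G(x)]/t$ satisfies

$$\varphi'(t)=t^{-2}\big[G'(x+tu)\,tu-G(x+tu)+G(x)\big]=o(1/t),$$

uniformly in $u$. Integration over $[2^{-j-1},2^{-j}]$ and continuity in $u$ give $d_j\to0$.

(d) We use the following standard consequence of Dorronsoro's theorem [4] (see [2], [7]). Fix $\varepsilon>0$. Call a dyadic cube $Q$ of side $s$ *bad* if no affine map is uniformly within $\varepsilon s$ of $G$ on the concentric cube $3Q$. Then there is $C$ such that, for every dyadic cube $R$, the bad cubes contained in $R$ have total volume at most $C\operatorname{vol}R$.

On a unit dyadic cube, let $b_j(x)$ be $1$ if the cube of side $2^{-j}$ containing $x$ is bad, and $0$ otherwise. Put $S=\sum_{j\ge0}b_j$. We have

$$S^m\le m!\sum_{j_1\le\dots\le j_m}b_{j_1}\cdots b_{j_m}.$$

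Summing and integrating over $j_m,j_{m-1},\dots$ in turn gives $\int S^m\le m!\,C^m$. Hence $\int e^{S/(2C)}\le2$.

Therefore, for $\gamma>0$, at most $2\cdot2^{nJ}e^{-\gamma J/(2C)}$ cubes of side $2^{-J}$ have $\sum_{j\le J}b_j\ge\gamma J$. The points which lie in such cubes for infinitely many $J$ form a set of Hausdorff dimension less than $n$.

Remove these sets for all rational $\varepsilon,\gamma>0$ and all unit cubes. At a remaining point the bad levels have density zero for each rational $\varepsilon$. At a level which is not bad, $G_j$ is within $2\varepsilon$ of a linear map, so $d_j\le6\varepsilon$ for $\lambda=1/2$. Now apply (b). ■

**Remarks:** (i) By (a) and (c), sums, products, maxima and minima of functions of zero entropy have zero entropy.

(ii) The projection $P$ is directionally differentiable at $x^*\in\Omega$, because the sets $(\Omega-x^*)/t$ increase, as $t\downarrow0$, to a dense subset of the tangent cone. Hence $h(\Phi,x^*)\le h$. If $F$ is Lipschitz on a full neighborhood of $x^*$, then also $h\le h(F,x^*)$.

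A model describes the shape of $\Phi$ around $x^*$, but not the position of $x^*$. The position is recovered from the samples, by means of the next lemma.

**Lemma 4** *Let $\|z-x^*\|\le r/16$ and $0<\|v\|\le r/4$, and let $x$ be uniform in $B(z,r/2)$. Then*

$$\operatorname{Prob}\big\{\|\Phi(x+v)-\Phi(x)\|\ge\|v\|/4\big\}\ge\beta:=(16\Lambda)^{-n}(4\Lambda)^{-1}.$$

**Proof.** Put $m=\lfloor r/(4\|v\|)\rfloor$, so that $r/8\le m\|v\|\le r/4$. For $y\in D=B(x^*,r/(32\Lambda))$, (4) gives

$$\|\Phi(y+mv)-\Phi(y)\|\ge m\|v\|-(1+\Lambda)\|y-x^*\|\ge m\|v\|/2 .$$

Each increment $\Phi(y+(i+1)v)-\Phi(y+iv)$, $0\le i<m$, has norm at most $\Lambda\|v\|$. So at least $m/(4\Lambda)$ of them have norm at least $\|v\|/4$.

All the points $y+iv$ lie in $B(z,r/2)$. Let $Y$ be the set of $x\in B(z,r/2)$ for which the event in the lemma occurs. Integration over $y\in D$ gives $m\operatorname{vol}Y\ge m\operatorname{vol}D/(4\Lambda)$, which is the claim. ■

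We now specify the rules. A map from $R^n$ to $R^{p+n}$ is *simple* if it has rational values, is constant on the dyadic cubes of some size, and vanishes outside a bounded set. For each $\eta>0$ fix an $\eta$-net $\Gamma(\eta)$ of $B(0,1/16)$. Put $\Gamma_0=\Gamma(1/(32\Lambda^2))$.

**Algorithm 2. (Method of nonlinear models)**
Run Algorithm 1 with $\alpha=1/2$, with Step 3 as in Lemma 2, and with an enumeration of the following countably many rules.

A rule is given by an integer $w\ge1$, a positive multiple $\ell$ of $w$, and a finite nonempty set $\mathcal D$ of $\ell$-tuples of simple maps. Put

$$\delta=2^{-w}/(300\Lambda^2). \tag{7}$$

The state is either empty or a pair $(j_0,g)$ with $g=(g_0,\dots,g_{\ell-1})\in\mathcal D$. Let $z$ be the current point and $j$ the current level.

The *fitted guess* of a state $(j_0,g)$ is a point $a\in z+2^{-j}\Gamma(\delta/\Lambda)$ which minimizes

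$$\Delta(a)=\max\big\|2^{j'}\Phi(x')-g_{j'-j_0}\big(2^{j'}(x'-a)\big)\big\| . \tag{8}$$

The maximum is over the samples $x'$, with their levels $j'$, from the iteration in which the state was adopted up to the current one, both included. The children are as follows.

Case 1. If the state is $(j_0,g)$ and $j<j_0+\ell$, there is one child. It has the same state and the fitted guess.

Case 2. Otherwise there are children of two kinds. For each $g\in\mathcal D$, a child of probability $1/(2|\mathcal D|)$ *adopts* the state $(j,g)$ and takes its fitted guess. For each $u\in\Gamma_0$, a *blind* child of probability $1/(2|\Gamma_0|)$ has the empty state and the guess $z+2^{-j}u$.

Every iteration is a finite procedure. The algorithm depends on $F$ only through $L$, $\mu$ and the values it requests.

**Theorem 5** *Let (2) hold and let $h$ be the entropy of problem (1). For every starting point, Algorithm 2 almost surely has $\tau<\infty$ and*

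$$\tau\le6\,(67\kappa)^n\,h. \tag{9}$$

*In particular, $Pz^{(k)}\to x^*$ almost surely. If $h=0$, the convergence is almost surely R-superlinear with respect to the number of evaluations.*

**Proof.** If the algorithm stops, it has found $x^*$ and $\tau=0$. Otherwise we exhibit a line of descent for which the number $b$ in Lemma 1 is small.

*Choice of the line.* Fix $w$ and a multiple $\ell$ of $w$, and define $\delta$ by (7). Let $N$ refer to $\Phi$ at $x^*$. Continuous maps on $\mathbb B$ are uniform limits of simple maps. So there is a set $\mathcal D$ of at most $N(\delta/2,\ell)$ tuples of simple maps with the following property: for all levels $j$ outside a set $Z$ of upper density at most $\delta$, some $g\in\mathcal D$ satisfies

$$\sup_{\mathbb B}\|\Phi_{j+i}-g_i\|\le\delta,\qquad 0\le i<\ell. \tag{10}$$

We include the negative levels in $Z$.

Follow the candidate with rule $(w,\ell,\mathcal D)$. In Case 2 at a level $j\notin Z$, pass to a child which adopts a word satisfying (10). In Case 2 at a level $j\in Z$, pass to a blind child whose guess is nearest to $x^*$.

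By (6), this blind guess is within $2^{-j}/(32\Lambda^2)$ of $x^*$. Once it is marked, (5) shows that the level is at least $j+1$. Thus the line passes to a blind child at most once at each level of $Z$.

*Fitted guesses.* Suppose that the line has state $(j_0,g)$ and is to receive a fitted guess at level $j<j_0+\ell$. By (6), every $a\in z+2^{-j}\Gamma(\delta/\Lambda)$ satisfies $\|a-x^*\|\le2^{-j}/8$. For a sample $x'$ in (8) we have $j_0\le j'\le j$, and so

$$\|x'-a\|\le2^{-j'}\Big(\frac12+\frac1{16}+\frac18\Big)\le2^{-j'}.$$

Hence (10) applies. It shows that $\Delta(a)$ differs by at most $\delta$ from

$$\max\,2^{j'}\|\Phi(x')-\Phi(x'+x^*-a)\| .$$

Some admissible $a$ is within $2^{-j}\delta/\Lambda$ of $x^*$, and for it $\Delta(a)\le2\delta$. Therefore the fitted guess $a$ satisfies, with $v=x^*-a$,

$$\|v\|\le2^{-j}/8,\qquad\|\Phi(x'+v)-\Phi(x')\|\le3\delta\,2^{-j'} \tag{11}$$

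for every sample in (8).

*Windows.* Divide the levels $j_0,\dots,j_0+\ell-1$ of each adopted word into *windows* of $w$ consecutive levels. All these windows are disjoint. An iteration *belongs* to a window if its level lies in the window and it does not precede the adoption of the word. Whether an iteration belongs to a window is determined before its sample is drawn.

Fix a window $[j_1,j_1+w)$. Consider the annulus $18\delta2^{-j_1}\le\|v\|\le2^{-j_1}$. Choose a finite subset $V$ of it such that each $v$ in the annulus has a point $v'\in V$ with

$$\|v-v'\|\le\|v\|/(16\Lambda).$$

The annulus consists of at most $w+O(\log\Lambda)$ dyadic shells. So we can take $|V|\le C_1w$, where $C_1$ depends only on $n$ and $\Lambda$.

Say that an iteration of the window, with level $j'$ and sample $x'$, *excludes* $v'\in V$ if

$$\|v'\|>2^{-j'}/4\qquad\text{or}\qquad\|\Phi(x'+v')-\Phi(x')\|\ge\|v'\|/4 .$$

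By (6) and Lemma 4, each iteration of the window excludes each $v'$ with conditional probability at least $\beta$.

Let $T$ be the number of iterations of the window up to and including the one in which the last point of $V$ is excluded. If the window is left earlier, let $T$ be the number of all its iterations. Conditionally on the history before the first sample of the window,

$$\operatorname{Prob}\{T>t\}\le|V|e^{-\beta t},\qquad E\,T\le\frac{2+\ln(C_1w)}\beta . \tag{12}$$

We claim that the line undergoes at most $T$ replacements in the iterations of the window. Suppose that all of $V$ has been excluded, and let $a$ be a fitted guess made in the window afterwards, or in that same iteration. Put $v=x^*-a$.

Assume that $\|v\|>18\delta2^{-j_1}$, and take the corresponding $v'\in V$. By (11), $\|v'\|\le2^{-j}/4\le2^{-j'}/4$ for all levels $j'$ met so far. So $v'$ was excluded by the second alternative, at a sample $x'$ of level $j'\ge j_1$. Then

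$$\|\Phi(x'+v)-\Phi(x')\|\ge\frac{\|v'\|}4-\Lambda\|v-v'\|\ge\frac{11}{64}\|v\|>3\delta\,2^{-j_1},$$

which contradicts (11). Hence $\|a-x^*\|\le18\delta2^{-j_1}$.

When this guess is marked, (5) and (7) show that the new point $z$ satisfies

$$\|\Phi(z)\|\le18\Lambda^2\delta\,2^{-j_1}\le2^{-j_1-w-4}.$$

So the level has left the window. At most $T-1$ replacements precede the $T$-th iteration of the window, and at most one occurs from then on. This proves the claim.

*Counting.* Let $T_1,T_2,\dots$ belong to the successive windows which are visited, with $T_i=0$ if there is no $i$-th window. By (12) and the strong law, almost surely

$$\limsup_{m\to\infty}\frac1m\sum_{i\le m}T_i\le\frac{2+\ln(C_1w)}\beta .$$

Let $b(J)$ be the sum in Lemma 1, taken over the replacements at levels below $J$. At these levels the line visits at most $J/w+O(1)$ windows, adopts at most $J/\ell+O(1)$ words, and passes to at most $\delta J+o(J)$ blind children. Each replacement in a window contributes $1$ to $b(J)$. An adoption contributes a further $1+\log_2|\mathcal D|$, and a blind child contributes $2+\log_2|\Gamma_0|$. Therefore, almost surely,

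$$\limsup_{J\to\infty}\frac{b(J)}J\le\frac{2+\ln(C_1w)}{\beta w}+\frac{1+\log_2N(\delta/2,\ell)}\ell+\delta\,(2+\log_2|\Gamma_0|). \tag{13}$$

Let $k(J)$ be the number of iterations with level below $J$. By Lemma 1, $k(J)\le3b(J)/\alpha+O(1)$. Thus $\limsup k(J)/J$ is finite and is at most $3/\alpha$ times the right side of (13). This holds almost surely for all pairs $(w,\ell)$ simultaneously.

Let $\ell\to\infty$ through the multiples of $w$, and then let $w\to\infty$. The numbers $\beta$, $C_1$ and $|\Gamma_0|$ do not depend on $w$ or $\ell$. By (3) and remark (ii),

$$\limsup_{J\to\infty}\frac{k(J)}J\le\frac3\alpha\,h(\Phi,x^*)\le\frac{3h}\alpha . \tag{14}$$

After $k(J)$ iterations the current point $z$ satisfies $\|F(Pz)\|\le\mu2^{-J}$. Here $\alpha=1/2$, and one iteration uses at most $1+(66\kappa)^n\le(67\kappa)^n$ evaluations. This gives $\tau<\infty$ and (9). ■

## 3 Other versions of the algorithm

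Inequality (14) holds for any implementation of Step 3. Suppose that $p=n$ and

$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad(x\in\Omega). \tag{15}$$

Then one evaluation is enough in Step 3. We use Rado's theorem [17]: for every finite weighted set in $R^n$ there is a *centerpoint* $c$ such that each closed half-space containing $c$ carries at least the fraction $1/(n+1)$ of the weight. Such a point lies in the convex hull of the set.

**Algorithm 3. (Version for monotone equations)**
Run Algorithm 2 with $\alpha=1/(n+1)$ and the following Step 3.

Step 3. Find a centerpoint $c\in\Omega$ of the projected guesses $Pa$ and evaluate $F(c)$. Update the best point, and mark the candidates with $\langle F(c),Pa-c\rangle\ge0$.

**Theorem 6** *Let (2) and (15) hold. Then Algorithm 3 almost surely has $\tau\le6(n+1)h$. If $F$ is strongly monotone on $\Omega$ with modulus $\mu$, the sample in Step 1 may be replaced by $z^{(k)}$ itself. The resulting deterministic method has $\tau\le3(n+1)h$.*

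**Proof.** The marked candidates carry at least the fraction $\alpha$ of the weight. For a marked guess $a$,

$$\mu\|c-x^*\|^2\le\langle F(c),c-x^*\rangle\le\langle F(c),Pa-x^*\rangle\le L\|c-x^*\|\,\|a-x^*\| .$$

So $\|\Phi(c)\|\le\Lambda\kappa\|a-x^*\|$, which implies (5). Each iteration uses two evaluations, and (14) gives the first bound.

If $F$ is strongly monotone, then $\|\Phi(x)-\Phi(y)\|\ge\|x-y\|$ for all $x,y$. Hence any sample excludes all of $V$, and $T=1$ in every visited window. The proof of (14) applies with the sample $z^{(k)}$, whose value is already known. Each iteration now uses one evaluation. ■

For superlinear convergence alone, local assumptions suffice and no constants have to be known.

**Theorem 7** *For given $\Omega$ and $p$ there is one randomized method, using only values of $F$ in $\Omega$, with the following property. Suppose that (1) has a solution $x^*$ such that (2) holds on $\Omega\cap U$ for some neighborhood $U$ of $x^*$ and some $L,\mu$. Suppose also that $h(F\circ P,x^*)=0$. Then $\tau=0$ almost surely.*

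**Proof.** Enumerate the pairs $(D,m)$, where $D$ is a ball with rational center and radius which meets $\Omega$, and $m\ge1$ is an integer. For each pair run a copy of Algorithm 2 on $\Omega\cap D$, with $L=m$ and $\mu=1/m$. The procedures in Lemma 2 and Algorithm 2 are well defined even when these constants are wrong. Give the $i$-th copy the evaluations whose numbers are odd multiples of $2^{i-1}$.

For some $i$, the ball $D$ lies in $U$ and contains $x^*$ in its interior, and the constants are valid. Near $x^*$ the projections onto $\Omega$ and onto $\Omega\cap D$ coincide, so the problem of this copy has zero entropy. By Theorem 5 the copy has $\tau=0$ almost surely. The schedule multiplies its cost by at most $2^i$. ■

**Remark:** By Lemma 3, Theorem 7 applies under the hypotheses of [19], namely assumption A and BD-regularity at $x^*$. It needs no generalized Jacobians, no feasible Newton steps and no condition on a merit function.

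## 4 Examples and lower bounds

In this section $\Omega=R^n$. The lower bounds apply to every measurable method, deterministic or randomized. With each value of $F$, the method may receive any information which depends only on the germ of $F$ at that point, in particular all generalized Jacobians.

**Example 1.** Let $n=1$, $F(0)=0$ and

$$F(x)=x\big(4+\sin\ln|x|+\sin(\sqrt2\ln|x|)\big).$$

This function is Lipschitz, and $F'\ge4-\sqrt2-\sqrt3>0$ for $x\ne0$. At the solution $0$ it is not directionally differentiable, and assumption A fails because $xF'(x)-F(x)$ is not $o(|x|)$. Each of its three summands is self-similar, so $h=0$ by Lemma 3(a),(b). The deterministic version of Algorithm 3 converges R-superlinearly.

**Example 2.** Let $\Sigma$ be a binary subshift, that is, a nonempty closed shift-invariant set of sequences $\omega=(\omega_0,\omega_1,\dots)$ with $\omega_j\in\{0,1\}$. Let $\Sigma_J$ be the set of its words of length $J$. Its entropy is $H=\lim_{J\to\infty}J^{-1}\log_2|\Sigma_J|$. For $\omega\in\Sigma$ put

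$$r_j=4^{-j},\qquad c_0=0,\qquad c_{j+1}=c_j+(\omega_j-\tfrac12)r_j,\qquad I_j=[c_j-r_j,\,c_j+r_j].$$

The two possible positions of $I_{j+1}$ are disjoint and lie inside $I_j$. Let $x^*$ be the common point of all $I_j$.

Define $F^\omega(x)=x$ outside $I_0$, $F^\omega(c_j\pm r_j)=\pm r_j$ and $F^\omega(x^*)=0$, and interpolate linearly on the two components of each $I_j\setminus I_{j+1}$. The slopes are $1$, $3$ and $3/5$. So $F^\omega$ is strongly monotone with $\mu=3/5$ and $L=3$.

**Theorem 8** *(a) For every $\omega\in\Sigma$, the deterministic version of Algorithm 3 solves $F^\omega(x)=0$ with $\tau\le3H$.*

*(b) Let $c>0$ satisfy $c\log_2(2e(1+c)/c)<H$. For every method there is $\omega\in\Sigma$ such that, almost surely,*

$$\liminf_{\varepsilon\to0}\frac{M(\varepsilon)}{\log_2(1/\varepsilon)}\ge\frac c2 .$$

*Consequently, a method which is R-superlinear for all $F^\omega$, $\omega\in\Sigma$, exists if and only if $H=0$.*

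**Proof.** (a) We have $|x^*-c_j|\le2r_j/3$. So for $i\ge2$ and $j=\lfloor i/2\rfloor-1$, the ball $B(x^*,2^{-i})$ lies in $I_j$. Moreover,

$$F^\omega(c_j+r_jt)=r_jF^{\omega'}(t)\qquad(|t|\le1),$$

where $\omega'=(\omega_j,\omega_{j+1},\dots)$. Thus the magnification at level $i$ depends only on $\omega'$ and the parity of $i$.

Changing $\omega'$ after its first $s$ symbols changes $F^{\omega'}$ and its zero by at most $2\cdot4^{-s}$. Hence $N(\delta,\ell)\le2|\Sigma_{\lceil\ell/2\rceil+s}|$ for some $s=s(\delta)$. This gives $h\le H/2$, and Theorem 6 applies.

(b) First let the method be deterministic. We count the initial words of length $J$ for which one of the first $k$ queries lies in $I_J$.

For a query $x\notin I_J$, let $d\in\{0,\dots,J\}$ be the least index with $x\notin I_d$. The answer at $x$ is determined by $\omega_0,\dots,\omega_{d-1}$. Consider the queries before the first one in $I_J$, and let $m_t$ be the largest $d$ among the first $t$ of them, with $m_0=0$.

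We claim that $m_1\le\dots\le m_t$, together with one bit per query, determine the first $t$ answers and $\omega_0,\dots,\omega_{m_t-1}$. By induction, the $t$-th query $x$ is known. If $m_t=m_{t-1}$, its answer follows from the symbols already known. Otherwise $x\in I_{m_t-1}$. This identifies the first $m_t-1$ symbols, and the bit supplies the next one.

The first query in $I_J$ then identifies the whole word. So there are at most $k2^k\binom{J+k}k$ such words. For $k=\lfloor cJ\rfloor$ this is at most $cJ\,2^{\phi J}$, where $\phi=c\log_2(2e(1+c)/c)<H$.

The subshift carries an ergodic invariant probability measure $\nu$ of entropy $H$, see [20]. Fix $H'\in(\phi,H)$. By the Shannon–McMillan–Breiman theorem, for $\nu$-almost every $\omega$ the cylinder of its first $J$ symbols has measure at most $2^{-H'J}$ for all large $J$. The counted words whose cylinders satisfy this bound have total measure at most $cJ\,2^{(\phi-H')J}$, which is summable in $J$.

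By the Borel–Cantelli lemma, for $\nu$-almost every $\omega$ and all large $J$, none of the first $\lfloor cJ\rfloor$ queries lies in $I_J$. Outside $I_J$ we have $|F^\omega|>4^{-J}$. So $M(4^{-J})>cJ$, which gives the bound.

For a randomized method, apply this for each value of the random seed and use Fubini's theorem. Finally, if $H>0$, every sufficiently small $c>0$ is admissible in (b). ■

**Example 3.** Let $\kappa\ge40$ and $q=\lceil(\kappa/20)^n\rceil$. By comparison of volumes, $B(0,\kappa/4)$ contains points $v_1,\dots,v_q$ with mutual distances at least $5$. Let $m$ be an integer with $2^m\ge\kappa$. For a sequence $\omega$ with values in $\{1,\dots,q\}$ put

$$\lambda_i=2^{-im},\qquad c_0=0,\qquad c_{i+1}=c_i+\lambda_iv_{\omega_i},$$

$$D_i=B(c_i,\kappa\lambda_i/2),\qquad U_{i+1}=B(c_{i+1},2\lambda_i).$$

The radius of $D_{i+1}$ is at most $\lambda_i/2$, and $D_{i+1}\subset U_{i+1}\subset D_i$. The $q$ possible positions of $U_{i+1}$ are disjoint. Let $x^*$ be the common point of all $D_i$, and define

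$$f_i(x)=\lambda_i+\operatorname{dist}(x,D_i),\qquad f=\inf_{i\ge0}f_i,\qquad F=(f,0,\dots,0).$$

The function $f$ is $1$-Lipschitz and $f(x^*)=0$. Also $\|x-x^*\|\le\operatorname{dist}(x,D_i)+\kappa\lambda_i\le\kappa f_i(x)$ for each $i$. So (2) holds with $L=1$ and $\mu=1/\kappa$.

**Theorem 9** *Every equation of Example 3 has entropy at most $h_m=(\log_2q)/m$. For every method there is one of these equations for which, almost surely,*

$$\liminf_{\varepsilon\to0}\frac{M(\varepsilon)}{\log_2(1/\varepsilon)}\ge\frac{q-1}{2\log_2q}\;h_m .$$

**Proof.** On $D_i$ we have $f=\inf_{i'\ge i}f_{i'}$, which is a rescaled copy of the function built from $(\omega_i,\omega_{i+1},\dots)$. Moreover, $B(x^*,\lambda_i)\subset D_i$. Thus the magnification at level $j$ depends only on $j$ modulo $m$ and on the symbols from position $\lfloor j/m\rfloor$ on.

Changing $\omega$ after its first $s$ symbols changes $f$ by at most $\lambda_s$ and $x^*$ by at most $\kappa\lambda_s$. Hence $N(\delta,\ell)\le m\,q^{\ell/m+s}$ for some $s$ independent of $\ell$. This proves the entropy bound.

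If $x\notin U_{i+1}$ and $i'>i$, then

$$f_{i'}(x)\ge\operatorname{dist}(x,D_{i+1})\ge\operatorname{dist}(x,U_{i+1})+\tfrac32\lambda_i\ge f_i(x).$$

So outside $U_{i+1}$ we have $f=\min_{i'\le i}f_{i'}\ge\lambda_i$, and there $f$ depends only on $\omega_0,\dots,\omega_{i-1}$.

Choose the symbols independently and uniformly. Let $t_i$ be the number of the first query in $U_i$. If some $t_i$ is infinite, the residuals stay away from zero and the bound is trivial.

Condition on the random seed of the method and on $\omega_0,\dots,\omega_{i-1}$. Until $U_{i+1}$ is hit, the queries do not depend on $\omega_i$. Those before $t_i$ miss all its possible positions, and each later query meets at most one of them. Therefore

$$\operatorname{Prob}\{t_{i+1}-t_i\le s\}\le(s+1)/q\qquad(s=0,1,\dots).$$

It follows that $\min(t_{i+1}-t_i,q)$ has conditional mean at least $(q-1)/2$. By the strong law, $\liminf t_i/i\ge(q-1)/2$ almost surely.

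Since $M(\varepsilon)\ge t_{i+1}$ for $\varepsilon<\lambda_i=2^{-im}$, the lower limit in the theorem is at least $(q-1)/(2m)$. Fubini's theorem gives a single $\omega$ for which this holds almost surely. ■

**Remarks:** (i) The number $h_m$ can be made arbitrarily small. So for $\kappa\ge40$ the linear dependence on $h$ in (9) is optimal. The best possible coefficient lies between $(q-1)/(2\log_2q)$, where $q=\lceil(\kappa/20)^n\rceil$, and $6(67\kappa)^n$.

(ii) Zero entropy is not necessary for each individual equation. If a scalar function is affine to the right of its zero, one Newton step from that side solves the equation, however irregular the function is on the left. Theorems 8 and 9 give necessity for families of equations.

## 5 Conclusions

For a constrained Lipschitz equation with a linear error bound, the cost of one binary digit of the solution is at most a constant times the entropy of the equation at that solution. One derivative-free method attains this bound without knowing the entropy, and on the class of all such equations the bound is sharp up to the constant. Semismoothness and assumption A yield superlinear convergence as special cases in which consecutive magnifications become equal. It is enough that long strings of magnifications have subexponentially many approximate shapes.

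The results are asymptotic and concern the number of evaluations. The list of candidates can be very long, so the algorithms are not proposed for practical use in their present form. It remains open whether the same rate is attainable with moderate arithmetic cost, whether Theorem 5 has a deterministic version, and whether it extends to nonisolated solutions.
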